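# The Iteration Complexity Of Filter Trust Region Algorithms On Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the multi-dimensional gradient filter can cost when it is added to a trust region method with exact Hessians and exact subproblem solutions. The objective is strongly convex on $R^n$, with condition number at most a sufficiently large constant, and the initial radius equals the distance to the minimizer. The radius rule is any member of a class containing the usual implementations of the basic and retrospective updates. Without the filter, $O(\log(1/\epsilon))$ iterations reduce the gradient norm by a factor $\epsilon$. With the filter and its customary margin, the worst-case number for small $\epsilon$ is
$$2^{(c_*+o(1))n^2}\log(1/\epsilon),\qquad c_*=\frac12+\frac1{4\ln 2}=0.8606\ldots$$
If dominated entries are never deleted, it is $2^{\Theta(n)}\log(1/\epsilon)$. Exponential delay also occurs from random starting points. We construct one smooth, strongly convex function $\phi$ such that the retrospective filter algorithm makes no substantial progress on $\sum_i\phi(x_i)$ for $e^{\Omega(n)}$ iterations, with probability $1-e^{-\Omega(n)}$. Here the start is uniform in $[-1,1]^n$ and the initial radius is at least $2\sqrt n$.

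**Key Words.** Unconstrained optimization, trust region method, multi-dimensional filter, retrospective update, iteration complexity.

**AMS Classification.** 65K05, 90C30, 90C60.

## 1. Introduction

We study algorithms for the problem
$$\min_{x\in R^n} f(x), \tag{1.1}$$
where $f$ has continuous second derivatives.

A trust region method [1] minimizes a model $m_k$ over a ball around $x_k$ and judges the resulting step $s_k$ by the ratio $\rho_k$ below. Bastin et al. [2] choose the next radius from a second ratio, which tests the new model on the step just taken:
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)},\qquad \tilde\rho_{k+1}=\frac{f(x_k)-f(x_{k+1})}{m_{k+1}(x_k)-m_{k+1}(x_{k+1})}. \tag{1.2}$$

Filters were introduced by Fletcher and Leyffer [3] for constrained problems. Gould, Leyffer and Toint [4] gave a multi-dimensional version, and Gould, Sainvitu and Toint [5] applied it to the gradient components in (1.1). A trial point that fails the ratio test is then still accepted if it improves on each stored gradient in some component. Lu and Chen [6] combined this test with the retrospective update in their algorithm RFTR. Both [5] and [6] give convergence results for bounded iterates and report savings over the basic method.

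For methods without a filter, much more than convergence is known. They need $O(\epsilon^{-2})$ iterations on smooth nonconvex functions [7] and $O(\log(1/\epsilon))$ on smooth strongly convex functions [8, 9], independently of the dimension. Rieussec and Bastin [10] recently proved the $O(\epsilon^{-2})$ bound for the retrospective update. We know of no published iteration bound for the gradient filter.

In this paper we find its complexity on strongly convex functions whose condition number is at most a sufficiently large constant. We use exact Hessians and steps, and write $\gamma\in(0,1/\sqrt n)$ for the filter margin. The first two results concern the radius rules of Section 2, an initial radius equal to the distance to the minimizer, large $n$ and small $\epsilon$.

1. When dominated entries are deleted, as in [6], the worst-case number of iterations is
$$2^{c_*n^2+O(n^{3/2}\log(1/\gamma))}\log(1/\epsilon)$$
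(Theorems 4.1 and 5.2).
2. When they are kept, it is $K\cdot(2^n+\log(1/\epsilon))$ up to a fixed power of $1/\gamma$. Here $K$ counts the nonnegative integer vectors of norm at most $1/\gamma$ (Theorems 4.2 and 5.3). For the customary margin, deletion therefore raises the exponent from order $n$ to order $n^2$.
3. On a fixed smooth separable objective, exponentially many iterations are needed from all but an exponentially small fraction of a cube. This holds for RFTR with any parameters and a large initial radius, and for the method of [5] with full Newton steps (Theorem 6.1).

Our proofs use several existing ideas. Prescribing the iterates and then interpolating an objective is the technique of Cartis, Gould and Toint [11]. Sequences accepted by a filter are related to the controlled bad sequences for Dickson's lemma [12], although the margin leads to a different counting problem. Chaos in Newton's method is classical [13]. Section 6 combines it with the map of Ulam and von Neumann [14] and the rarity of domination among random vectors in high dimension [15].

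Section 2 states the algorithm and Section 3 collects assumptions and lemmas. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats random starting points, and Section 7 concludes.

## 2. Algorithm

Write $g_k=\nabla f(x_k)$, and let $|g|$ be the vector of absolute values of the components of $g$. Unmarked norms are Euclidean and unmarked logarithms are natural.

**DEFINITION 2.1** Let $u,v\in R^n_+$. We say that $v$ *dominates* $u$ if $v\le u$ componentwise, and that $v$ *passes* $u$ if
$$v_j\le u_j-\gamma\|u\|\quad\text{for some } j.$$

**Algorithm F (Filter trust region algorithm)**

**Step 0. (Initialization)** Choose $x_0$, $\Delta_0>0$, $0<\epsilon\le1/2$, $0<\gamma<1/\sqrt n$, $0<\eta_1\le\eta<1$, $0<\gamma_1\le\gamma_2<1$ and $\gamma_3\ge2$. Start with an empty filter and $k=0$.

**Step 1. (Trial step)** Stop if $\|g_k\|\le\epsilon\|g_0\|$. Otherwise obtain $s_k$ by minimizing $m_k(x_k+s)$ over $\|s\|\le\Delta_k$.

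**Step 2. (Acceptance)**

- Case 1: If $\rho_k\ge\eta_1$, put $x_{k+1}=x_k+s_k$.
- Case 2: If $\rho_k<\eta_1$ and $v=|\nabla f(x_k+s_k)|$ passes every filter entry, put $x_{k+1}=x_k+s_k$, delete the entries dominated by $v$, and insert $v$.
- Case 3: Otherwise put $x_{k+1}=x_k$.

**Step 3. (Radius)** Choose $\Delta_{k+1}\in[\gamma_1\|s_k\|,\gamma_3\Delta_k]$ so that
$$\Delta_{k+1}\le\gamma_2\Delta_k\ \text{ in Case 3},\qquad \Delta_{k+1}\ge2\|s_k\|\ \text{ if }\rho_k>\eta\text{ and }\tilde\rho_{k+1}>\eta .$$
Increase $k$ and return to Step 1.

Step 2 is the acceptance rule of RFTR. The implementation in [6] selects among $0.25\|s_k\|$, $\Delta_k$ and $\max(3.5\|s_k\|,\Delta_k)$ according to $\tilde\rho_{k+1}$, and this satisfies Step 3. So does the same rule driven by $\rho_k$. The *customary margin* is the one used there, $\gamma=\min\{10^{-3},1/(2\sqrt n)\}$.

We write Algorithm F° for the variant that deletes nothing. Deletion can enlarge the acceptable set. For example, $(0,1)$ dominates $(1,1)$, and $(1,1-\gamma)$ passes the first of these vectors but not the second.

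**DEFINITION 2.2** Nonzero vectors $v_1,\dots,v_N\in R^n_+$ form a *run* if, for all $l<k$, either $v_k$ passes $v_l$ or some $v_t$ with $l<t<k$ dominates $v_l$. The run is *strict* if the first alternative always holds. It has *growth* $G$ if $\|v_{k+1}\|\le G\|v_k\|$ for all $k<N$.

Runs are exactly the sequences of nonzero vectors that the filter of Algorithm F accepts in turn. Strict runs play this role for Algorithm F°.

## 3. Basic Assumptions And Lemmas

We work in exact arithmetic, with $n\ge2$ and the following assumptions.

**A1** $f\in C^2(R^n)$ and $I\preceq\nabla^2f(x)\preceq\kappa I$ for all $x$. The minimizer is $x^*\ne x_0$.

**A2** $m_k$ is the second-order Taylor polynomial of $f$ at $x_k$, and Step 1 is solved exactly.

We do not assume that the iterates are bounded. In Sections 3–5, the positive constants $c,C$ depend only on $\kappa,\eta_1,\eta,\gamma_1,\gamma_2,\gamma_3$.

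Fix a radius rule. Let $T$ be the supremum of the number of iterations of Algorithm F over all $f$ and $x_0$ satisfying A1, with $\Delta_0=\|x_0-x^*\|$. Define $T^\circ$ likewise for Algorithm F°.

The first lemma adapts the usual trust region argument [1, 2].

**LEMMA 3.1** Suppose A1 and A2 hold, $x_0,\dots,x_M$ all fail the stopping test, and Case 2 occurs $N$ times in the first $M$ iterations. Then
$$M\le C\Big(N+\log\frac1\epsilon+\Big|\log\frac{\Delta_0}{\|x_0-x^*\|}\Big|\Big). \tag{3.1}$$
The inserted vectors form a run with growth $G=\kappa(1+\kappa)$, and satisfy $\|v_1\|\le G\|g_0\|$ and $\|v_i\|>\epsilon\|g_0\|$.

**PROOF** Put $E_k=f(x_k)-f(x^*)$, so that $\|g_k\|^2/(2\kappa)\le E_k\le\|g_k\|^2/2$. The exact step satisfies
$$\min\{\Delta_k,\|g_k\|/\kappa\}\le\|s_k\|\le\|g_k\|,$$
and its predicted reduction is at least $\frac12\|g_k\|\min\{\Delta_k,\|g_k\|/\kappa\}$. In particular $\|g_{k+1}\|\le(1+\kappa)\|g_k\|$ and $E_{k+1}\le CE_k$. Since $E_k$ can increase only in Case 2, the statements about the inserted vectors follow.

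Both denominators in (1.2) differ from the actual reduction by at most $\kappa\|s_k\|^2/2$. Hence there is a constant $c_0\in(0,1/\kappa]$ such that $\Delta_k\le c_0\|g_k\|$ implies $\|s_k\|=\Delta_k$, $\rho_k>\eta$ and $\tilde\rho_{k+1}>\eta$. Call such an iteration *short*.

A short iteration at least doubles $\Delta_k/\sqrt{E_k}$. So the initial stretch of short iterations has length at most $C(1+|\log(\Delta_0/\|x_0-x^*\|)|)$. Any other iteration gives
$$\Delta_{k+1}\ge\gamma_1c_0\|g_k\|\ge c\sqrt{E_{k+1}}.$$
Thus $\Delta_k\ge c\sqrt{E_k}$ after the initial stretch, and from then on Case 1 gives $E_{k+1}\le(1-c)E_k$.

Since $E_M\ge\epsilon^2E_0/\kappa$, the number $M_a$ of accepted steps obeys (3.1). If there are $M_r>0$ rejections, then
$$c\epsilon\sqrt{E_0}\le\Delta_M\le\gamma_3^{M_a}\gamma_2^{M_r}\Delta_0,$$
so $M_r$ obeys (3.1) too. □

The proof of (3.1) does not use the form of the test in Case 2. Without the filter it gives $O(\log(1/\epsilon))$ iterations in every dimension.

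We now study runs. For $\mu>0$, the *$\mu$-code* of $v$ is the integer vector with components $\lfloor(2/\gamma)\log(1+v_j/\mu)\rfloor$.

**LEMMA 3.2** Let $l<k$, and suppose the members $v_l,\dots,v_k$ of a run have norm at least $\mu$. Then $v_l$ and $v_k$ have different $\mu$-codes. In particular, the members of a run are distinct.

**PROOF** Let $h$ be the last of $v_l,\dots,v_{k-1}$ with $h\le v_l$. No later vector before $v_k$ dominates $h$, so $v_k$ passes $h$ in some component $j$. As $\|h\|\ge(h_j+\mu)/2$,
$$v_{kj}+\mu\le h_j+\mu-\gamma\|h\|\le(1-\gamma/2)(v_{lj}+\mu).$$
Taking logarithms shows that the codes differ in component $j$. □

Put $S(v)=\{j:v_j\ge\gamma\|v\|\}$. This set is nonempty, and we call its size the *rank* of $v$. Let $B_r=\sum_{i\le r}\binom ni$. If $\mathcal H$ is the binary entropy, then $\log_2B_r=n\mathcal H(\min\{r/n,1/2\})+O(\log n)$. Since $\int_0^{1/2}\mathcal H=1/(4\ln2)$,
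$$\sum_{r=1}^n\log_2B_r=c_*n^2+O(n\log n). \tag{3.2}$$

An index $i$ of a run is a *root* if $\|v_i\|\le\|v_l\|$ for all $l<i$. It is an *ancestor* of $k\ge i$ if $\|v_i\|<\|v_l\|$ for all $i<l\le k$. The first ancestor of $k$ is a root and the last is $k$. The *$r$-anchor* of $k$ is its last ancestor of rank greater than $r$, or its first ancestor if there is no such ancestor.

**LEMMA 3.3** Consider a run with growth $G\ge2$ and put $Q=G/\gamma$. If $i$ is the $r$-anchor of $k$, then $\|v_k\|\le Q^{B_r}\|v_i\|$.

**PROOF** The ancestor following an ancestor $l$ minimizes the norm over $(l,k]$. Its norm is therefore at most $\|v_{l+1}\|\le G\|v_l\|$.

A dominating vector has no larger norm, so each ancestor passes all earlier ancestors. If $v$ passes $u$ in component $j$, then $j\in S(u)$. If moreover $S(u)=S(v)$, then $\gamma\|v\|\le v_j\le\|u\|$.

Starting from $i$, move to the next ancestor, and then to the last ancestor with the same set $S$ as that one. This multiplies the norm by at most $Q$. Repeat until $k$ is reached. Each repetition uses a different set of size at most $r$, so there are at most $B_r$ of them. □

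## 4. Upper Bounds

**THEOREM 4.1** Under A1 and A2,
$$T\le2^{c_*n^2+Cn^{3/2}\log(1/\gamma)}\log(1/\epsilon).$$

**PROOF** It suffices to bound the length $N$ of the run in Lemma 3.1. Put $W=6\gamma^{-1}\log Q$. Choose integers $0=r_0<r_1<\dots<r_q=n$ such that $q$ and all differences $r_w-r_{w-1}$ are at most $\lceil\sqrt n\rceil$. Let $N_t$ count the indices that are roots or have rank greater than $r_t$, and put
$$\Pi_t=\prod_{w=t+1}^qB_{r_w}^{\,r_w-r_{w-1}}.$$
Then $N_0=N$, and $N_q$ is the number of roots. By Lemma 3.2, roots with norms in $[\mu,2\mu]$ have distinct $\mu$-codes, so there are at most $W^n$ of them. Hence
$$N_q\le CW^n\log(1/\epsilon). \tag{4.1}$$

Fix $t<q$ and a member $v$ of rank greater than $r_t$. Order its components as $v^{(1)}\ge\dots\ge v^{(n)}$ and put $v^{(n+1)}=0$. Let $u>t$ be the least index with
$$v^{(r_u+1)}\le Q^{-B_{r_u}-1}\|v\|. \tag{4.2}$$
There are at most $N_u$ possibilities for the $r_u$-anchor of $v$. Let $\mu$ be the norm of this anchor. By Lemma 3.2, the anchor and the $\mu$-code determine $v$. By Lemma 3.3, $\|v\|\le Q^{B_{r_u}}\mu$.

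We count the possible codes. There are at most $n!$ orderings of the components and at most $W2^n$ values for the code of $v^{(1)}$. If $v^{(i)}\ge\theta v^{(1)}$, the two codes differ by at most $1+(2/\gamma)\log(1/\theta)$. This gives the following counts for the code of $v^{(i)}$, $i\ge2$.

- If $i\le r_t$, then $v^{(i)}\ge\gamma v^{(1)}$, which leaves at most $W$ values.
- If $r_{w-1}<i\le r_w$ with $t<w<u$, then (4.2) fails at $w$, which leaves at most $WB_{r_w}$ values.
- If $r_{u-1}<i\le r_u$, the bound on $\|v\|/\mu$ leaves at most $WB_{r_u}$ values.
- If $i>r_u$, then $v^{(i)}\le\mu/Q\le\gamma\mu/2$, and the code is zero.

With $D=n!\,(2W)^n$ we obtain
$$N_t\le N_q+D\sum_{u>t}N_u\,\Pi_t/\Pi_u .$$
Downward induction on $t$ gives $N_0\le((q+1)D)^q\,\Pi_0N_q$. Since $n<\gamma^{-2}$, we have $\log D\le Cn\log(1/\gamma)$. Since $B_r$ is increasing and at most $2^n$,
$$\log_2\Pi_0\le\sum_{r=1}^n\log_2B_r+n\lceil\sqrt n\rceil .$$
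Now apply (3.2) and (4.1). □

For Algorithm F° the relevant quantity is
$$K=\#\{z\in Z^n_+:\|z\|\le1/\gamma\}.$$
An inscribed cube and a volume comparison give
$$\max\{2,1/(\gamma\sqrt n)\}^n\le K\le(5/(\gamma\sqrt n))^n.$$
Thus $K=2^{\Theta(n)}$ for the customary margin.

**THEOREM 4.2** Under A1 and A2, $T^\circ\le C\gamma^{-5}K\,(2^n+\log(1/\epsilon))$.

**PROOF** By Lemma 3.3 with $r=n$, all inserted vectors have norms between $\epsilon\|g_0\|$ and $GQ^{2^n}\|g_0\|$. Cover this range by at most $C\gamma^{-3}(2^n+\log(1/\epsilon))$ intervals of the form $[\mu,(1+\gamma^2/3)\mu)$.

The run is strict. So within one interval the vectors $z=\lfloor v/(\gamma\mu)\rfloor$ are distinct, and they satisfy $\|z\|^2\le\gamma^{-2}+1$. Lowering a positive component of $z$ by one gives a vector counted by $K$. Each interval therefore contains at most $1+nK\le2\gamma^{-2}K$ members. Lemma 3.1 completes the proof. □

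## 5. Lower Bounds

We first show that every run of moderate growth occurs on some strongly convex function, simultaneously for all radius rules. Put $\lambda=4/3$.

**LEMMA 5.1** There are $\kappa_0$, $n_0$ and $\epsilon_0>0$, depending only on $\gamma_1$ and $\eta$, with the following property. Let $n\ge n_0$ and $\epsilon\le\epsilon_0$. Let $v_1,\dots,v_N$ be a run with growth $\lambda$, with $\|v_1\|\le1$ and all $\|v_i\|\ge\sqrt\epsilon$.

Then there are $f\in C^\infty$ satisfying A1 with $\kappa=\kappa_0$, and $x_0$ with $\|x_0-x^*\|=1$, such that Algorithm F with $\Delta_0=1$ takes at least $N$ iterations. For a strict run this also holds for Algorithm F°. If all $\|v_i\|\le1$, these iterations stay in $\{f\le f(x_0)\}$.

**PROOF** We prescribe a path from a unit vector $x_0\notin\{\pm v_i\}$ through $\pm v_1,\dots,\pm v_N$. At each point of the path, the value and gradient are those of $\frac12\|x\|^2$. The Hessian is chosen so that the Newton step leads to the next point.

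*(a) The path.* Fix $J\ge2$ with $1.9^{-J}\le\gamma_1$, and let $n\ge J+1$. Let $t_0,\dots,t_J>0$ satisfy $t_{j+1}=1.9t_j$ and $\sum t_j^2=1$. Then $t_0\le\gamma_1$ and $t_J>0.85$. Put $\tau=\min\{1/20,\sqrt{1-\eta}/2\}$.

Suppose the path has reached $p$, which is $x_0$ or $\pm v_i$, and let $v$ be the next member of the run. The construction is homogeneous, so take $\|p\|=1$. Write $p=\sum_jt_ju_j$ with orthonormal $u_j$, and put $z_j=\sum_{l\ge j}t_lu_l$. Choose $p'=\pm v$ with $z_J^Tp'\le0$, and put $\ell=-bp'$ with $b\in[\tau/2,\tau]$. The next piece of the path is
$$p=z_0,\ z_1,\ \dots,\ z_J,\ \ell,\ p'.$$
None of $z_1,\dots,z_J$ is parallel to $p$. By a generic rotation of the $u_j$ fixing $p$, and then a generic choice of $b$, we make the intermediate points differ from all earlier points and from all $\pm v_i$.

At $z=z_j$, let $s$ be the outgoing step and put $\sigma=-z^Ts$. Prescribe the Hessian
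$$H=I-\frac{ss^T}{\|s\|^2}+\frac{zz^T}{\sigma}, \tag{5.1}$$
so that $Hs=-z$. At $\ell$ prescribe $\frac b{1+b}I$, whose Newton step leads to $p'$. At the final point prescribe $I$.

For $j<J$ we have $\sigma=\|s\|^2=t_j^2$. For $j=J$, the inequalities $\|\ell\|\le1/15$ and $z_J^T\ell\ge0$ give
$$\sigma\ge0.65,\qquad0.78\le\|s\|\le1.01\,t_J<2t_{J-1}. \tag{5.2}$$
The matrix (5.1) is positive semidefinite, has norm at most $1+t_0^{-2}$, and has determinant $\sigma/\|s\|^2\ge1/2$. At most two of its eigenvalues differ from one. So all prescribed eigenvalues lie in an interval $[\mu_0,L_0]\ni1$, with $\mu_0>0$, that depends only on $\gamma_1$ and $\eta$.

*(b) The function.* Let $\theta:R\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. For $0<\delta\le1$ put $\chi(w)=\theta(\delta\log(\|w\|/r))$, with $\chi(0)=1$. Then $\|\nabla\chi\|=O(\delta/\|w\|)$ and $\|\nabla^2\chi\|=O(\delta/\|w\|^2)$, with absolute constants. Define
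$$f(x)=\tfrac12\|x\|^2+\tfrac12\sum_y\chi(x-y)\,(x-y)^T(H_y-I)(x-y),$$
where $y$ ranges over the path and $H_y$ is the prescribed Hessian. Take $r$ so small that the supports are disjoint and avoid the origin.

This function has the prescribed values and derivatives. Near $y$ its Hessian is $(1-\chi)I+\chi H_y+O(\delta L_0)$. For small $\delta$ it therefore lies between $\frac12\mu_0I$ and $2L_0I$ everywhere, and $x^*=0$. Multiplication by $2/\mu_0$ gives A1 with $\kappa_0=4L_0/\mu_0$. It changes no Newton step, ratio or test, so we ignore this factor.

*(c) The iterations.* Suppose the algorithm is at $p$ with radius at least $\gamma_1\|p\|$, as it is initially. Then the first Newton step is feasible. A Newton step $s$ from $z$ to $z^+$ has
$$\rho=2-\frac{\|s\|^2}{-z^Ts},\qquad\tilde\rho=\frac{-s^Tz^++\frac12\|s\|^2}{-s^Tz^++\frac12s^TH_{z^+}s}.$$

For the step from $z_j$ with $j<J$, we get $\rho=1$. Also $s^Tz^+=0$, so (5.1) gives $\tilde\rho\ge1$. The next radius is at least $2t_j$, and the next Newton step is feasible; for $j=J-1$ this uses (5.2).

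For the step from $z_J$ to $\ell$,
$$\rho=1+(z_J^T\ell-\|\ell\|^2)/\sigma\ge1-3\tau^2>\eta .$$
The denominator of $\tilde\rho$ is smaller than its numerator, and is at least
$$-\tfrac{16}9b^2+\tfrac{b}{2(1+b)}(0.78)^2>0.$$
So $\tilde\rho>1$, and the next radius is at least $1.56$.

The step from $\ell$ to $p'$ has length at most $1.4$, so it is feasible. It increases $f$, and it is the only step of this piece that is referred to the filter. The filter accepts it because the $v_i$ form a run. The new radius is at least $\gamma_1\|p'\|$, which completes the induction.

Every gradient on the path has norm at least $\tau\sqrt\epsilon/2$. This exceeds $\epsilon$ if $\epsilon_0<\tau^2/4$, so the algorithm does not stop on the path. Finally, if all $\|v_i\|\le1$, the path lies in the unit ball and $f(x_k)=\frac12\|x_k\|^2\le f(x_0)$. □

It remains to construct long runs, and we enlarge $n_0$ as needed. We use the following criterion:
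$$\text{if $u$ has a zero component, } u_j=\|u\|_\infty \text{ and } v_j\le u_j/(2n), \text{ then $v$ passes $u$.} \tag{5.3}$$
Indeed, $u_j-v_j\ge(1-\frac1{2n})\|u\|/\sqrt{n-1}\ge\|u\|/\sqrt n$.

**THEOREM 5.2** Suppose A2 holds, $\kappa\ge\kappa_0$, $n\ge n_0$ and $\epsilon\le\epsilon_0$. For every $\gamma<1/\sqrt n$ and every radius rule satisfying Step 3,
$$T\ge2^{c_*n^2-Cn^{3/2}}\log(1/\epsilon).$$

**PROOF** Small components will act as counters. A long run will be deleted from the filter and then repeated with a lower counter value.

*(a) Construction.* Call the first $d=n-2\lceil\sqrt n\rceil$ coordinates *main*. Choose distinct two-element sets $\Phi_0,\dots,\Phi_{d-1}$ among the remaining coordinates.

Let $a=(a_1,\dots,a_i)$ be an increasing list of positive numbers, with $0\le i\le d-1$. Let $X>0$, with $X\ge2na_i$ if $i\ge1$. For $S\subseteq\{1,\dots,d\}$ with $|S|\le d-i$, define $V(a,S,X)$ as follows.

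- It equals $X$ on $S$.
- On the other main coordinates, in decreasing order of index, it takes the values $a_1,\dots,a_i,a_i,\dots,a_i$. These values are all zero if $i=0$.
- It vanishes outside the main coordinates.

We define a sequence $P(a,X)$ by downward recursion on $i$. Let $S_0,\dots,S_{L_i-1}$ be all the sets of $\min\{\lfloor d/2\rfloor,d-i\}$ main coordinates. The sequence begins with the *ascent*
$$V(a,S_l,\lambda^lX)+\lambda^lX\,\mathbf 1_{\Phi_i},\qquad l=0,\dots,L_i-1.$$
If $i=d-1$, it ends there. Otherwise put $Y_t=\lambda^{L_i-1}X/(2n)^{2t}$. For $t=1,2,\dots$, as long as $Y_t\ge X$, append *round $t$*, which consists of

- the *block* $P((a_1,\dots,a_i,Y_t),\,2nY_t)$, followed by
- the *sweep*, which lists $V(a,S,Y_t)$ for all $S$ with $|S|=d-i$.

The run we want is the sequence for $i=0$. There we choose $X$ so that the first vector has norm one, and we replace the condition $Y_t\ge X$ by $Y_t\ge\sqrt\epsilon$.

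Induction gives the following property for $i\ge1$.

(I) Every vector of $P(a,X)$ has maximum norm at least $X$, with equality for the first. It has main coordinates $j_1>\dots>j_i$ with values $a_1,\dots,a_i$, and its other main components are at least $a_i$.

*(b) The sequence is a run.* Every vector has a zero component, so (5.3) is available. Let $u$ precede $v$ in $P(a,X)$.

Suppose both lie in the ascent, or both in the same sweep. Their sets are distinct and of equal size, so some $j$ belongs to the set of $u$ but not to that of $v$. Then (5.3) applies in component $j$.

Suppose $u$ lies in the ascent and $v$ in a round. Outside the main coordinates, $v$ vanishes or is supported on some $\Phi_{i'}$ with $i'>i$. So it vanishes at a coordinate of $\Phi_i$, and (5.3) applies.

Suppose $u$ lies in sweep $t$ and $v$ in a later round. At least $i+1$ main components of $v$ are at most $Y_{t+1}$. One of them belongs to the set of $u$, which has size $d-i$. Again (5.3) applies.

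Finally, suppose $u$ lies in block $t$. If $v$ lies in the same block, use induction. If $v$ lies in sweep $t$, then $\|v\|_\infty\le\|u\|_\infty/(2n)$ and (5.3) applies. If $v$ comes later, then $u$ has already been dominated. Indeed, apply (I) to the block and let $S$ be the complement of $\{j_1,\dots,j_i\}$. The member $V(a,S,Y_t)$ of sweep $t$ is then at most $u$.

*(c) Growth and length.* Successive norms grow by at most a factor $\lambda$ in an ascent and are equal in a sweep. At the start of a block or sweep, the maximum norm falls by a factor of at least $2n$, so the Euclidean norm falls too. All norms are at least $\sqrt\epsilon$.

For $1\le i\le d-2$ we have $L_i\ge\binom d2$. For large $n$ the number of rounds is therefore
$$\Big\lfloor\frac{(L_i-1)\log\lambda}{2\log 2n}\Big\rfloor\ge\frac{L_i}n .$$
For $i=0$ we have $Y_0\ge(2n)^2$, so there are at least $\log(1/\epsilon)/(4\log2n)$ rounds. The length of the run is thus at least
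$$\frac{\log(1/\epsilon)}{4\log 2n}\prod_{i=1}^{d-2}\frac{L_i}n .$$
Since $L_i\ge\frac1{d+1}\sum_{r\le d-i}\binom dr$, formula (3.2) in dimension $d$ shows that the product is at least
$$2^{c_*d^2-O(n\log n)}=2^{c_*n^2-O(n^{3/2})}.$$
Lemma 5.1 completes the proof. □

**THEOREM 5.3** Under the hypotheses of Theorem 5.2,
$$T^\circ\ge c\gamma^4K\,(2^n+\log(1/\epsilon)).$$
Moreover, both algorithms can take $c\gamma^4K\log(1/\epsilon)$ iterations without leaving the initial level set.

**PROOF** At least $\gamma K/4$ of the vectors counted by $K$ are nonzero and have $z_n=0$. Their squared norms take at most $\gamma^{-2}$ values. So there is a set $\mathcal Z$ of at least $\gamma^3K/4$ such vectors with a common norm.

Put $X_t=X_0/(2n)^t$. For $t=0,1,\dots$, as long as $X_t\ge\sqrt\epsilon$, list all the vectors $X_tz/\|z\|$ with $z\in\mathcal Z$. This is a strict run. Indeed, for distinct $z,z'\in\mathcal Z$ some component satisfies $z'_j\le z_j-1$, and $1/\|z\|\ge\gamma$. For equal $z$ at different levels, (5.3) applies. Taking $X_0=1$ and using $\log2n\le2/\gamma$, we obtain the second assertion from Lemma 5.1.

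For the first assertion, list the subsets $S_0,S_1,\dots$ of $\{1,\dots,n-1\}$ in order of nonincreasing size. Put the vectors
$$\lambda^l\,\mathbf 1_{S_l\cup\{n\}}\big/\sqrt{|S_l|+1},\qquad 0\le l<2^{n-1},$$
in front of the previous run, and take $X_0=\lambda^{2^{n-1}-1}$. The nonzero components of each of these vectors are at least $\gamma$ times its norm, and every later vector vanishes at one of them. So the run is still strict. It now has at least $c\gamma(2^n+\log(1/\epsilon))$ levels $X_t$, and Lemma 5.1 applies. □

## 6. Random Starting Points

The functions of Section 5 are fitted to one starting point, and their third derivatives have no uniform bound. Neither feature is needed for exponential delay.

**THEOREM 6.1** There are constants $\kappa_1,c>0$ and an even function $\phi\in C^\infty(R)$, with $1\le\phi''\le\kappa_1$ and each higher derivative bounded, such that the following holds for all large $n$.

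Let $f(x)=\sum_{j=1}^n\phi(x_j)$ and let $x_0$ be uniform in $[-1,1]^n$. With probability at least $1-e^{-cn}$, the pure Newton iterates have the following properties for $1\le k\le e^{cn}$.

- (a) $x_k\in[-1,1]^n$, $f(x_k)\le f(x_0)$ and $\|g_k\|\ge c\|g_0\|$.
- (b) $\tilde\rho_k>1$.
- (c) $|g_k|$ passes $|g_l|$ for all $1\le l<k$ and every $\gamma<1/\sqrt n$.

On this event, RFTR [6] under A2, with any admissible parameters and radius choices and with $\Delta_0\ge2\sqrt n$, generates exactly these iterates.

**PROOF** We work on a cube $[-R,R]^n$, with $R$ a large integer, and rescale at the end.

*Step 1: the Newton map.* Put $U(y)=1+9y$. Fix smooth functions $\psi_0,\psi_1$ on $[0,\infty)$ that vanish on a neighbourhood of $[0,1/4]$ and satisfy the following conditions.

- $-10\le\psi_0\le0$. Its support lies in $(1/4,1/2)\cup(11,14)$ and meets the first interval. On $[12,13]$, $\psi_0(x)=-U(\sin^2(\pi x/2))$.
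- $0\le\psi_1\le3$ and $\psi_1(U(y))=1+y$ for $y\in[0,1]$. Also $\psi_1=0$ on $[12,13]$, and $\psi_1(x)=1+\sin^2(\pi x/2)$ for $x\ge14$.

For small $\delta>0$, let $\psi$ be a smooth odd function that equals $\psi_0+\delta\psi_1$ on $[3\delta,\infty)$, vanishes on $[0,\delta/2]$, takes values in $[-10,0]$ in between, and satisfies
$$\psi(\delta(1+y))=-U(4y(1-y)),\qquad y\in[0,1].$$
Then $|\psi|\le10$, and $\psi(x)\le x/2$ for $x>0$. Define $\phi(0)=0$ and
$$\phi'(x)=x\,q(|x|),\qquad q(x)=\exp\int_1^x\frac{\psi(t)\,dt}{t(t-\psi(t))}.$$
The integrand vanishes near zero and is $O(t^{-2})$ at infinity. For $x>0$,
$$\phi''(x)=\frac{\phi'(x)}{x-\psi(x)}.$$
So $\phi''$ lies between positive constants, its derivatives are bounded, and $\psi$ is the Newton map of $\phi$.

The function $q$ changes by a factor of at most $6$ on $[0,3\delta]$. As $\delta\to0$, it converges uniformly on $[3\delta,\infty)$ to the function $q_0$ defined in the same way from $\psi_0$. This function is nonincreasing, is bounded away from zero, equals one on $[1/2,11]$, and exceeds one near zero. Hence $q$ is bounded above and below by positive constants independent of $\delta$. Moreover, uniformly for $u\in[1,10]$,
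$$\phi(u)\to\tfrac12u^2+b_0,\qquad\phi'(u)\to u,\qquad\phi''(u)\to1, \tag{6.1}$$
where $b_0=\int_0^{1/2}t(q_0(t)-1)\,dt>0$. On $[\delta,2\delta]$, the functions $\phi,\phi',\phi''$ are positive and $O(\delta)$.

*Step 2: the retrospective ratio.* A coordinate with value $x$ contributes
$$\alpha(x)=\phi(x)-\phi(\psi),\qquad\beta(x)=\phi'(\psi)(x-\psi)+\tfrac12\phi''(\psi)(x-\psi)^2$$
to the numerator and denominator of $\tilde\rho$, where $\psi=\psi(x)$. Both functions are even.

For $x\in[1,10]\cup[14,\infty)$ we have $\psi(x)\in[\delta,2\delta]$. So $\alpha(x)$ is at least a fixed positive multiple of $x^2$, while $\phi'(\delta)/2\le\beta(x)=O(\delta)x^2$. For $x\in[\delta,2\delta]$, put $u=-\psi(x)\in[1,10]$. Then (6.1) gives $\alpha=-\frac12u^2-b_0+o(1)$ and $\beta=-\frac12u^2+o(1)$.

We can therefore fix $\delta$ and $\omega>0$ such that
$$\begin{aligned}\beta&\ge\omega,&\alpha-\beta&\ge\omega&&\text{on }[1,10]\cup[14,\infty),\\ \beta&\le-\omega,&\alpha-\beta&\le-\omega&&\text{on }[\delta,2\delta].\end{aligned} \tag{6.2}$$
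We also require $\phi'(2\delta)\le1$ and $|\phi'(u)-u|\le0.05$ on $[1,10]$.

The coordinates evolve independently under $\psi$. Call a coordinate *high* when its absolute value lies in $[1,10]$, and *low* when it lies in $[\delta,2\delta]$. We distinguish two types by the initial absolute value.

- Type I starts in $[14,R]$. It is low at odd times and high at positive even times.
- Type II starts in $[12,13]$. It is high at odd times and low at positive even times.

By Hoeffding's inequality, except with exponentially small probability, at most $28n/R$ coordinates are not of type I and at least $n/(2R)$ are of type II.

Coordinates not of type I stay in $[-14,14]$, where $\alpha$ and $\beta$ are bounded independently of $R$. For large $R$, (6.2) thus shows that $\sum\beta$ and $\sum(\alpha-\beta)$ have the same strict sign at every step. This proves (b).

At every $k\ge1$, all coordinates lie in $[-10,10]$ and at least $n/(2R)$ of them are high. So $\|g_k\|\ge\sqrt{n/(8R)}$, while $\|g_0\|\le\phi'(R)\sqrt n$. For large $R$ we also have
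$$f(x_k)\le n\phi(10)\le(1-28/R)\,n\phi(14)\le f(x_0).$$
This proves (a).

*Step 3: the filter.* The substitution $y=\sin^2(\pi t/2)$ turns $y\mapsto4y(1-y)$ into the tent map $t\mapsto\min\{2t,2-2t\}$, which preserves the uniform distribution on $[0,1]$. For either type, the successive high values are $U(\sin^2(\pi t/2))$ along a tent orbit with a uniform initial point.

In particular, a high value has mean $5.5$ and second moment $40.375$. For large $R$, each squared component of $g_l$, $l\ge1$, therefore has mean at most $42$ and is at most $102$. Hoeffding's inequality gives
$$\Pr(\|g_l\|>7\sqrt n)\le e^{-c'n} \tag{6.3}$$
with an absolute constant $c'>0$.

The first three iterates of the tent map send $[7/8,1]$ affinely onto $[0,1/4]$, $[0,1/2]$ and $[0,1]$. So an orbit lies in $[7/8,1]$ at one given time, and in $[0,1/8]$ at a given later time, with probability at least $1/64$. The corresponding values of $|\phi'|$ are at least $9.6$ and at most $1.4$.

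Fix $1\le l<k$ and consider the type that is high at time $l$. If $k-l$ is even, the preceding estimate applies. If $k-l$ is odd, this type is low at time $k$, so $|\phi'|\le1$ there. In either case, each coordinate independently satisfies
$$|g_{kj}|\le|g_{lj}|-8$$
with probability at least $1/(64R)$. By (6.3), property (c) fails for the pair $(l,k)$ with probability at most $e^{-c'n}+e^{-n/(64R)}$. A union bound over at most $e^{2cn}$ pairs proves (c) for small $c$.

Replacing $\phi(x)$ by a suitable positive multiple of $\phi(Rx)$ gives the stated normalization.

*Step 4: the algorithm.* By (a), all Newton steps have length at most $2\sqrt n$. By (c), each is accepted, through the filter if not through the ratio test. By (b), RFTR never reduces its radius. The last assertion follows by induction. □

The theorem also applies to the method of [5]. While the models are convex and no step has been rejected, that method permits the full Newton step whatever the radius. It accepts any point that passes the filter and whose value is at most a threshold $f_{\sup}\ge f(x_0)$. With full steps, (a) and (c) therefore make it follow the same orbit for every $\Delta_0$.

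For comparison, remove Case 2 from Algorithm F and take $\Delta_0=2\sqrt n$. On the same event, $\|x_0\|$ is of order $\sqrt n$, and Lemma 3.1 bounds the number of iterations by $O(\log(1/\epsilon))$, independently of $n$.

## 7. Conclusion and perspectives

Strong convexity, bounded conditioning and exact second derivatives do not prevent a filter trust region method from following any run of moderate growth. Its worst-case complexity is therefore governed by the combinatorics of the acceptance test, and no radius rule allowed in Step 3 changes this.

Lemma 3.1 suggests a safeguard. If the total number of insertions is limited to a constant multiple of $1+\log(\|g_0\|/\min_{l\le k}\|g_l\|)$, then the dimension-free bound $O(\log(1/\epsilon))$ is restored under A1 and A2.

These results do not contradict the good performance reported in [5, 6]. The examples of Theorem 5.2 make doubly exponential excursions and would overflow in floating point arithmetic. Those of Theorem 6.1 and of the second part of Theorem 5.3 stay in the initial level set. We have not optimized $\kappa_0$, $\kappa_1$ or the exponent in Theorem 6.1. It remains open to find the least condition number that permits exponential delay, and to decide whether such delay occurs with BFGS models.
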